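# Rotating subspaces and factors in the majorized PAM method with subspace correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao, Qian and Pan studied a majorized proximal alternating minimization (PAM) method with subspace correction. Under the KL property and further conditions on the regularizer, they proved that the products $UV^\top$ and the column subspaces of the factors converge. We give two examples that limit any improvement of this result. First, for the ridge regularizer of softImpute-ALS and any choice of parameters, we construct a convex semialgebraic loss with Lipschitz gradient on $\mathbb R^{5\times5}$. For this loss the products converge to the unique, strictly complementary minimizer, but the column subspaces accumulate at every hyperplane containing its column space. The same construction shows that for the column $\ell_{2,0}$-norm, where all their hypotheses hold, the factors can diverge even up to signs and order of columns. Second, for the column $\ell_{2,p}$ regularizers with $0<p\le1$ and all sufficiently small parameters, the factors rotate forever on a fixed noiseless $9\times9$ least squares completion problem, although the products converge linearly to the global solution. Each failure occurs for an open set of starting points.

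**Keywords:** low-rank factorization, subspace correction, softImpute-ALS, KL property, counterexamples

## 1 Introduction

Equip $\mathbb R^{n_1\times n_2}$ with the trace inner product. For $U\in\mathbb R^{n_1\times r}$ and $V\in\mathbb R^{n_2\times r}$, consider the minimization of
$$
\Phi(U,V)=f(UV^\top)+\lambda\sum_{i=1}^r\big[\theta(\|U_i\|)+\theta(\|V_i\|)\big]+\frac\mu2\big(\|U\|_F^2+\|V\|_F^2\big).\tag{1}
$$
Here $\lambda,\mu>0$, the loss $f$ is bounded below with an $L_f$-Lipschitz gradient, and $\theta$ is one of the functions on $\mathbb R_+$ treated in [1]:
$$
\theta_1(t)=\mathbf 1_{t>0},\qquad\theta_2(t)=t^2,\qquad\theta_3(t)=t,\qquad\theta_4(t)=t^p\ \ (p=\tfrac12,\tfrac23).
$$
The method of [1, 2] minimizes a majorization of $\Phi$ in $U$ and in $V$ in turn. After each minimization it replaces the pair by the balanced SVD factors of its product. We ask whether convergence of the products forces convergence of the column subspaces, or of the factors themselves.

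### 1.1 Related work

For the proximal alternating linearized minimization method, the Kurdyka–Łojasiewicz (KL) property yields convergence of the factor pairs [3]. Less is known once an SVD is inserted after every update, as in the softImpute-ALS method of Hastie et al. [4]. They point to tied singular values as a difficulty for the convergence of the factors [4, Section 4.2].

Tao, Qian and Pan [1, Section 4.2] prove convergence of the products and of the column subspaces. Among their hypotheses is a thresholding property of the proximal mapping of $\theta$ (their Assumption 2), which excludes $\theta_2$. They do not assert that the factors converge. For $\theta_2$ the rank may drop in the limit, so the subspaces obviously need not tend to the column space of the limiting product. This leaves open whether they have a limit at all.

The closest negative result that we know is due to Panagoda, Berry and Antil [5]. For fully observed data, they show that inconsistent signs in the SVD can spoil convergence, and they repair this by a sign rule. No sign rule removes the divergence found here.

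Bolte and Pauwels [6] construct many counterexamples in smooth convex optimization. Daniilidis, Haddou and Ley [7] give a convex function that satisfies the Łojasiewicz inequality and has spiraling gradient curves. That mechanism is unavailable for semialgebraic functions: going beyond the gradient theorem of [8], Do, Jentzen and Kuckuck [9] show that a gradient curve of a definable $C^1$ function meets each definable set in finitely many intervals. Our spiral is produced by the alternation itself.

In Section 4 we linearize the method on the fixed-rank manifold, following the viewpoint of Oseledets, Rakhuba and Uschmajew [10].

### 1.2 Main contribution

For each of the four regularizers, we determine what convergence of the products implies when $f$ is convex and semialgebraic, so that $\Phi$ is a KL function.

| $\theta$ | column subspaces | factors, up to signs and order |
|---|---|---|
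| $\theta_1$ | converge | can diverge (Theorem 1(b)) |
| $\theta_2$ | can diverge (Theorem 1(a)) | can diverge (Theorem 1(a)) |
| $\theta_3,\theta_4$ | converge | can diverge, even for least squares completion (Theorem 2) |

The positive entries are elementary and essentially contained in [1]; see Lemma 1(iii). The negative entries are our contribution. They show that Assumption 2 cannot be dropped from the subspace statement of [1], even if one asks only for the existence of a limit. They also show that the conclusion of [1] cannot be strengthened to the factors under its own hypotheses.

The two examples work differently. In Theorem 1 the iterates zigzag across a flat valley. The curvature across the valley depends on the direction from the minimizer, and this turns the zigzag into a spiral. The loss is not twice continuously differentiable.

In Theorem 2 the loss is quadratic and the parameters are small. Near a tie, the SVD basis depends on the direction of the error. The column regularizer feeds this dependence back into the iteration and makes a real multiplier complex. Proposition 2 shows that $\theta_1$ and $\theta_2$ admit no example of this second, nondegenerate kind.

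### 1.3 Notation

We write $\mathbb O^{n\times r}$ for the matrices with orthonormal columns, $Z_i$ for the $i$th column of $Z$, and $|X|=(X^\top X)^{1/2}$. We identify $\mathbb R^2$ with $\mathbb C$, also for gradients. For $Y\in\mathbb R^{2\times2}$ and $\xi\in\mathbb C$, put
$$
z(Y)=\frac{Y_{11}-Y_{22}+\mathrm i(Y_{12}+Y_{21})}{\sqrt2},\qquad S(\xi)=\frac1{\sqrt2}\begin{pmatrix}\operatorname{Re}\xi&\operatorname{Im}\xi\\ \operatorname{Im}\xi&-\operatorname{Re}\xi\end{pmatrix}.
$$
Then $S$ is the adjoint of $z$, and $z(vw^\top)=vw/\sqrt2$ and $S(\xi)v=\xi\bar v/\sqrt2$ for $v,w\in\mathbb C$. The positive constants $c,C$ may change from line to line.

## 2 Preliminaries

We normalize $L_f=1$ and count half steps. The method starts from $X^0=P^0(Q^0)^\top$, where $(P^0,Q^0)\in\mathbb O^{n_1\times r}\times\mathbb O^{n_2\times r}$. Given a thin SVD $X^j=P\Sigma Q^\top$ with $r$ columns, set $(U^j,V^j)=(P\Sigma^{1/2},Q\Sigma^{1/2})$. For even $j$, put $X^{j+1}=U^+(V^j)^\top$, where $U^+$ minimizes
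$$
\langle\nabla f(X^j)V^j,U\rangle+\tfrac12\|(U-U^j)(V^j)^\top\|_F^2+\lambda\sum_i\theta(\|U_i\|)+\tfrac\mu2\|U\|_F^2+\tfrac{\gamma_j}2\|U-U^j\|_F^2 .\tag{2}
$$
For odd $j$ the roles of $U$ and $V$ are exchanged. We state formulas for even steps; those for odd steps follow by transposition. In the notation of [1], $X^{2k}=\overline X^k$ and $X^{2k+1}=\widehat X^{k+1}$.

We call $\{\gamma_j\}$ *admissible* if it is nonnegative and 2-periodic from some index $j_0$ on. This covers the rule in [1] and the choice $\gamma_j=0$ in [4]. We say that *the factors diverge* if neither $U^{2k}O_k$ nor $V^{2k}O_k$ converges for any signed permutation matrices $O_k$.

Let $\nu=\mu+2\lambda$ for $\theta_2$ and $\nu=\mu$ for $\theta_1$. Put
$$
m_j(t)=\frac t{t+\nu+\gamma_j},\qquad\Psi=f+\nu\|\cdot\|_*,\qquad W=X^j-\nabla f(X^j).
$$

**Lemma 1.** (i) For $\theta=\theta_2$, an even step is
$$
X^{j+1}=(WQ+\gamma_jP)\,m_j(\Sigma)Q^\top=X^j-\big(\nabla f(X^j)+\nu PQ^\top\big)m_j(|X^j|).\tag{3}
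$$
For every $\nu>0$, the map (3) is continuous in $X^j$, does not increase the rank, and satisfies $\Psi(X^{j+1})\le\Psi(X^j)-\frac12\|X^{j+1}-X^j\|_F^2$.

(ii) For $\theta=\theta_1$, the step is also given by (3) whenever the matrix in (3) has $\sigma_r^2>2\lambda$.

(iii) For $\theta\ne\theta_2$, if $X^j\to X^*$, then $\operatorname{col}(U^j)\to\operatorname{col}(X^*)$ and $\operatorname{col}(V^j)\to\operatorname{row}(X^*)$.

*Proof.* Problem (2) separates over the columns, and $U_i^+$ minimizes
$$
\tfrac12(\sigma_i+\mu+\gamma_j)\|u\|^2-\sqrt{\sigma_i}\,\langle WQ_i+\gamma_jP_i,u\rangle+\lambda\theta(\|u\|).\tag{4}
$$
This gives (3), which also equals $Wm_j(|X^j|)+\gamma_jX^j(|X^j|+(\nu+\gamma_j)I)^{-1}$ and is therefore continuous. Since $2\|UV^\top\|_*\le\|U\|_F^2+\|V\|_F^2$, the function (2) plus a constant majorizes $\Psi(U(V^j)^\top)$, with equality at $U^j$. It is quadratic, and its second term gives the stated decrease.

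For $\theta_1$, the smooth part of (4) has minimum $-\|X^{j+1}Q_i\|^2/(2m_j(\sigma_i))<-\lambda$, with $X^{j+1}$ as in (3). This proves (ii).

In (iii) we have $\lambda\theta(t)+\mu t^2/2\ge ct$. By (4), a sufficiently small $\sigma_i>0$ then forces $U_i^+=0$ and lowers the rank. The rank is eventually constant, so the positive singular values are eventually bounded below, and the claim follows. ∎

We also use the following form of the $\sin\Theta$ theorem, obtained by applying [11, Chapter V] to $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$.

**(P)** Suppose a group of singular values of $X$ has distance at least $\Delta>0$ from the others and from zero. If $\|X'-X\|\le\Delta/4$, then the corresponding singular subspaces of $X$ and $X'$ differ by $O(\|X'-X\|/\Delta)$. For a single singular value, the same bound holds for the pair of singular vectors, up to a common sign.

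## 3 Divergence of the column subspace sequences

Fix $\nu>0$ and an admissible sequence $\{\gamma_j\}$.

### 3.1 Construction of the loss

Partition $X\in\mathbb R^{5\times5}$ as
$$
X=\begin{pmatrix}A&B_1\\B_2&Y\end{pmatrix},\qquad A=\begin{pmatrix}a&v^\top\\u&D\end{pmatrix},\qquad a\in\mathbb R,\quad u,v\in\mathbb C,\quad D,Y\in\mathbb R^{2\times2}.
$$
Put $s=u+v$, $y=u-v$, $q=|s|^2s/(1+|s|^2)$ and $X^*=\operatorname{Diag}(2,1,1,0,0)$. Define
$$
f_0(X)=-\nu\operatorname{tr}A-\tfrac\nu2\operatorname{tr}Y+\tfrac14(a-2)^2+\tfrac18|y|^2+\tfrac14\|Y\|_F^2+\tfrac12\big(\|D-I\|_F^2+\|B_1\|_F^2+\|B_2\|_F^2\big),
$$
$$
\chi(y,z,q)=\frac{\frac12\operatorname{Im}(y^2\bar q^2)-|q|^2\operatorname{Re}(z\bar q)}{|y|^2+|z|^2+|q|^2},\qquad\chi(0)=0,
$$
$$
f(X)=f_0(X)+\epsilon|q|^2+\epsilon^2\chi(y,z(Y),q)+\tfrac\eta2\,(a_*-a-\operatorname{Re}s)_+^2,\qquad a_*=1+\tfrac14m_0(1).\tag{5}
$$
The last term vanishes near $X^*$. Its only purpose is to accommodate the normalized starting points prescribed in [1].

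The function $\chi$ is homogeneous of degree two and smooth off the origin, so its gradient is Lipschitz. It is even in $y$ and vanishes to second order on $\{q=0\}$. Hence, for some $C_0\ge1$,
$$
|\chi|\le C_0|q|^2,\qquad\|\nabla\chi\|\le C_0|q|,\qquad|\nabla_y\chi|\le C_0|y|.\tag{6}
$$

**Lemma 2.** For all small $\epsilon,\eta>0$, the function $f$ is convex, semialgebraic and bounded below, and $L_f=1$. The point $X^*$ is the unique minimizer of $\Psi$, with $\Psi(X^*)=0$. The sets $\{\Psi<\delta_0\}$ shrink to $X^*$ as $\delta_0\downarrow0$, uniformly in $\eta$.

*Proof.* Let $t=|s|$ and $\varrho=t^2/(1+t^2)$. The Hessian of $|q|^2$ in $s$ has the eigenvalues
$$
\varrho^2\,\frac{6+2t^2}{1+t^2}\qquad\text{and}\qquad\varrho^2\,\frac{30+8t^2+2t^4}{(1+t^2)^2},
$$
both of which lie in $[2\varrho^2,30\varrho^2]$. Moreover, $|q|=\varrho t$, $\|q'(s)\|\le C\varrho$ and $\|q''(s)\|\le C\varrho/t$. By (6), for $s\neq0$ the second differential of $\chi(y,z,q(s))$ is bounded in absolute value by $C(|dy|^2+|dz|^2+\varrho^2|ds|^2)$.

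Thus, for small $\epsilon$ and $s\ne0$, the Hessian in $(a,u,v,Y)$ of the first three terms of (5) lies between $0$ and $\frac34I$. The corresponding inequalities for the gradient extend across $\{s=0\}$ by continuity. The last term is convex and adds at most $3\eta$ to the Lipschitz constant. The remaining variables are decoupled and have Hessian $I$. So $f$ is convex and $L_f=1$.

By (6), $f\ge f_0+\frac\epsilon2|q|^2$ for small $\epsilon$. Together with $\|X\|_*\ge\operatorname{tr}A+\frac12\operatorname{tr}Y$, this gives the other assertions. ∎

We fix such an $\epsilon$ with $C_0\epsilon^2<\frac14$. The matrix $-\nabla f(X^*)=\nu\operatorname{Diag}(1,1,1,\frac12,\frac12)$ lies in the relative interior of $\nu\,\partial\|X^*\|_*$, so strict complementarity holds. Also, $W$ is always block diagonal, with lower block
$$
W_2=\tfrac\nu2I+\tfrac12Y-\epsilon^2S(\nabla_z\chi).\tag{7}
$$

### 3.2 Behavior near the minimizer

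In this subsection $\{X^j\}$ is generated by (3) and has rank at most four. We consider indices $j\ge j_0$ with $\Psi(X^j)<\delta_0$, where $\delta_0$ is small. By Lemma 1, this condition persists. No constant below depends on $\eta$.

Write $\delta_j=\|X^j-X^*\|_F$ and $\sigma=\sigma_4(X^j)$. The subscript $[3]$ refers to the three leading singular triples. Let $t_P$ and $t_Q$ be the spectral norms of the last two rows of $P_{[3]}$ and $Q_{[3]}$. For constants $\kappa,K$, set
$$
b_j=\max(t_P,t_Q/\kappa)+K\sigma
$$
for even $j$, and exchange $t_P$ and $t_Q$ for odd $j$. The blocks $B_1,B_2,Y$ of $X^j$ are $O(b_j)$.

**Lemma 3.** There exist $\kappa\in(0,1)$ and $K>0$ such that $b_{j+1}\le\kappa b_j$.

*Proof.* By (3),
$$
X^{j+1}=X'+m_j(\sigma)\,xQ_4^\top,\qquad X'=(WQ_{[3]}+\gamma_jP_{[3]})\,m_j(\Sigma_{[3]})Q_{[3]}^\top,\qquad x=WQ_4+\gamma_jP_4,\tag{8}
$$
where the second summand is absent if $\sigma=0$.

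The matrix $WQ_{[3]}+\gamma_jP_{[3]}$ has smallest singular value $1+\nu+\gamma_j+O(\delta_j)$. Since $W$ is block diagonal, the last two rows of this matrix have norm at most $(\frac\nu2+\gamma_j+O(\delta_j))\max(t_P,t_Q)$. Furthermore, $\|x\|\le\frac\nu2+\gamma_j+O(\delta_j)$ and $m_j(\sigma)\le\sigma/(\nu+\gamma_j)$.

Apply (P) to $X'$ and $X^{j+1}$. For some $\kappa<1$, the new quantities satisfy
$$
t_P^+\le\kappa^2\max(t_P,t_Q)+C\sigma,\qquad t_Q^+\le t_Q+C\sigma,\qquad\sigma^+\le\kappa^2\sigma .
$$
The claim follows for large $K$. ∎

Next we describe the block $A$. Put $w=(a-2,D-I,y)$, $h=\frac14+\frac\nu3$ and
$$
F=\nabla_s(\epsilon|q|^2+\epsilon^2\chi),\qquad g=hy+\epsilon^2\nabla_y\chi,
$$
$$
\alpha_j=m_j(2)+m_j(1),\qquad\beta_j=(-1)^j\big(m_j(2)-m_j(1)\big).
$$
By (6), $F=O(|s|^5)$. Since $h<(1+\nu)/3$, we have $0<\alpha_jh<1$.

**Lemma 4.** With $R_j=\delta_j(\|w_j\|+|s_j|^5)+b_j$,
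$$
s_{j+1}=s_j-\alpha_jF_j-\beta_jg_j+O(R_j),\qquad y_{j+1}=y_j-\beta_jF_j-\alpha_jg_j+O(R_j).\tag{9}
$$
Moreover, $\|w_{j+1}\|\le\kappa_1\|w_j\|+C(|s_j|^5+b_j)$ for some $\kappa_1<1$.

*Proof.* The fourth singular triple contributes $O(\sigma)$ to (3). The leading part of $X^j$ is within $O(b_j)$ of $\operatorname{Diag}(A,0)$. Hence, with $N(A)=A|A|^{-1}$,
$$
A^+=A-G\,m_j(|A|)+O(b_j),\qquad G=\nabla_Af+\nu N(A).
$$
Near $A^*=\operatorname{Diag}(2,1,1)$, the map $N$ is smooth and equals $I$ on symmetric matrices. Therefore
$$
(N(A)-I)_{il}=\frac{A_{il}-A_{li}}{A^*_{ii}+A^*_{ll}}+O(\delta_j\|w\|).
$$
Up to $O(\delta_j\|w\|)$, the blocks of $G$ are
$$
G_a=\tfrac12(a-2),\qquad G_D=D-I+\tfrac\nu2(D-D^\top),\qquad G_u=F+g,\qquad G_v=F-g .
$$
An even step multiplies $G$ on the right by $\operatorname{Diag}(m_j(2),m_j(1),m_j(1))+O(\delta_j)$, and an odd step multiplies it on the left. This gives (9).

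Up to $O(R_j)$, the quantity $a-2$ is multiplied by $1-\frac12m_j(2)$. The symmetric and skew parts of $D-I$ are multiplied by $1-m_j(1)$ and $1-(1+\nu)m_j(1)$. These three factors lie in $[0,1)$. Finally, $|y-\alpha_jg|\le(1-\alpha_j(h-C_0\epsilon^2))|y|$ by (6). The bound on $w_{j+1}$ follows for small $\delta_0$. ∎

We can now produce the spiral.

**Proposition 1.** There exist $c_0,\delta_0>0$ with the following property. Suppose that, for some $J\ge j_0$,
$$
\Psi(X^J)<\delta_0\qquad\text{and}\qquad\|w_J\|+b_J<c_0|s_J|.\tag{10}
$$
Then $X^j\to X^*$, $\|w_j\|=O(|s_j|^5)$ and $b_j=o(|s_j|^5)$. Moreover, $s_j=|s_j|\mathrm e^{\mathrm i\varphi_j}$, where for some $c,c'>0$,
$$
|s_j|\sim c\,j^{-1/4},\qquad\varphi_j\sim-c'\log j,\qquad\varphi_{j+1}-\varphi_j=O(|s_j|^4).
$$

*Proof.* Let $n_j=\|w_j\|+K'b_j$ with $K'$ large. Lemmas 3 and 4 give, for some $\kappa_2<1$,
$$
n_{j+1}\le\kappa_2n_j+C|s_j|^5,\qquad|s_{j+1}-s_j|\le C(n_j+|s_j|^5).
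$$
Choose $c_0$ small, and then $\delta_0$ small. If $n_j<K'c_0|s_j|$, then $|s_{j+1}/s_j|$ is close to one. So, for some $\kappa_3<1$,
$$
\frac{n_{j+1}}{|s_{j+1}|^l}\le\kappa_3\frac{n_j}{|s_j|^l}+C|s_j|^{5-l},\qquad l=1,5 .
$$
The case $l=1$ shows that $n_j<K'c_0|s_j|$ for all $j\ge J$. The case $l=5$ then gives $n_j=O(|s_j|^5)$.

By Lemma 1 the steps tend to zero, and by Lemma 3 so does $b_j$. Hence $G\to0$. Every cluster point thus has the form $\operatorname{Diag}(A,0)$, where $A$ minimizes the convex function $\Psi(\operatorname{Diag}(\cdot,0))$. It follows that $X^j\to X^*$ and $s_{j+1}/s_j=1+O(|s_j|^4)\to1$. As $b_j$ decays geometrically, both $b_j$ and $R_j$ are $o(|s_j|^5)$.

Along the sequence, $|y|+|z|=O(|s|^5)$, whereas $|q|\sim|s|^3$. Expanding $\nabla\chi$ at $(0,0,q)$ gives
$$
\nabla_y\chi=\mathrm i\,\mathrm e^{2\mathrm i\varphi}\bar y+o(|s|^5),\qquad\nabla_z\chi=-q+O(|s|^5),\qquad\nabla_q\chi=O(|s|^5).\tag{11}
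$$
Put $F_j^0=6\epsilon|s_j|^4s_j$ and $\tilde y_j=y_j/F_j^0$. Then $\tilde y_j$ is bounded, $F_j/F_j^0\to1$, and $F^0_{j+1}/F^0_j\to1$. With the real-linear map $H\xi=h\xi+\epsilon^2\mathrm i\bar\xi$, equations (9) become
$$
\tilde y_{j+1}=(I-\alpha_jH)\tilde y_j-\beta_j+o(1),\qquad\frac{s_{j+1}-s_j}{F_j^0}=-(\alpha_j+\beta_jH\tilde y_j)+o(1).
$$
The map $H$ has eigenvalues $h\pm\epsilon^2\in(0,2h)$, with eigenvectors $1\pm\mathrm i$. Each $I-\alpha_jH$ is therefore a strict contraction. So $\tilde y_j$ approaches the unique 2-periodic solution of the recursion without error term.

Write $(\alpha,\beta)$ and $(\alpha',\beta')$ for the coefficients at even and odd indices. With a scalar $x$ in place of $H$, the periodic solution at even indices is
$$
-\frac{(1-\alpha'x)\beta+\beta'}{x(\alpha+\alpha'-\alpha\alpha'x)},
$$
and primed and unprimed letters are exchanged at odd indices. The sum of $\alpha_j+\beta_jx\tilde y_j$ over a period is
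$$
\ell(x)=\alpha+\alpha'-\frac{(\beta+\beta')^2-x(\alpha'\beta^2+\alpha\beta'^2)}{\alpha+\alpha'-\alpha\alpha'x},\qquad\text{with}\qquad\ell'(x)=\Big(\frac{\alpha'\beta-\alpha\beta'}{\alpha+\alpha'-\alpha\alpha'x}\Big)^2 .
$$
The denominator is positive on $[0,2h]$. Also, $\ell(0)>0$ and $\beta>0>\beta'$. Hence $\ell$ is positive and strictly increasing on $[0,2h]$.

Decomposing $1=\frac{1+\mathrm i}2+\frac{1-\mathrm i}2$, we obtain
$$
s_{j+2}=s_j\big(1-6\epsilon(\Lambda+o(1))|s_j|^4\big),\qquad\Lambda=\tfrac{1+\mathrm i}2\,\ell(h+\epsilon^2)+\tfrac{1-\mathrm i}2\,\ell(h-\epsilon^2).
$$
Both $\operatorname{Re}\Lambda$ and $\operatorname{Im}\Lambda$ are positive. Taking moduli gives $|s_{j+2}|^{-4}-|s_j|^{-4}\to24\epsilon\operatorname{Re}\Lambda$. Taking arguments then gives $\varphi_j\sim-\frac{\operatorname{Im}\Lambda}{4\operatorname{Re}\Lambda}\log j$. ∎

The next lemma shows that the vanishing singular pair follows the spiral.

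**Lemma 5.** In addition to (10), suppose that $X^J$ has rank four and $\|P_4-Q_4\|<\frac12$. If $\delta_0$ is small, then all later iterates have rank four. Up to sign, both their fourth singular vectors equal $(0,0,0,\cos\psi_j,\sin\psi_j)^\top+o(1)$, where $\psi_j=\frac12\varphi_j+O(1)$ and $\psi_{j+1}-\psi_j\to0$.

*Proof.* Write $P_4=(0,\mathrm e^{\mathrm i\psi_j})+O(b_j)$ and $Q_4=(0,\mathrm e^{\mathrm i\psi'_j})+O(b_j)$, and put $d_j=\psi_j-\psi_j'$. Assume inductively that $\sigma>0$ and $|d_j|<1$.

In (8), let $x''$ be the component of $x$ orthogonal to $\operatorname{col}(X')$. Then $x-x''=O(b_j)$ and $\|x''\|\ge\nu/4$. Since $X'Q_4=0$, the matrix $X'+m_j(\sigma)x''Q_4^\top$ has fourth singular pair $(x''/\|x''\|,Q_4)$, with singular value of exact order $\sigma$. This matrix differs from $X^{j+1}$ by $O(\sigma b_j)$. By (P), the rank remains four and, with a suitable common sign,
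$$
\psi_{j+1}=\arg\big(W_2\mathrm e^{\mathrm i\psi'_j}+\gamma_j\mathrm e^{\mathrm i\psi_j}\big)+O(b_j),\qquad\psi'_{j+1}=\psi'_j+O(b_j).\tag{12}
$$
There is $\kappa_4<1$ such that $|\arg(\frac\nu2+\gamma_j\mathrm e^{\mathrm id})|\le\kappa_4|d|$ for $|d|\le1$. By (6) and (7),
$$
|d_{j+1}|\le\kappa_4|d_j|+C(|s_j|^3+b_j).
$$
This closes the induction and gives $d_j=O(|s_j|^3)$.

By (7) and (11), $W_2=\frac\nu2I+\epsilon^2S(q)+o(|s|^3)$. Let $j$ be even, let $\gamma=\gamma_j$ and $\gamma'=\gamma_{j+1}$, and put $\Xi_j=\epsilon^2|s_j|^3\sin(\varphi_j-2\psi_j)/\sqrt2$. Up to $o(|s_j|^3)$, expansion of (12) and of its odd counterpart gives
$$
(\tfrac\nu2+\gamma)(\psi_{j+2}-\psi_j)=\Xi_j-\tfrac\nu2d_j,\qquad(\tfrac\nu2+\gamma')(\psi'_{j+2}-\psi'_j)=\Xi_j+\tfrac\nu2d_{j+1},
$$
and $d_{j+1}-d_j=\psi_{j+2}-\psi_j$. Add the two displayed relations and use $\varphi_{j+2}-\varphi_j=O(|s_j|^4)$. We find that
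$$
\vartheta_j=2\,\frac{\gamma\psi_j+(\nu/2+\gamma')\psi'_j}{\nu/2+\gamma+\gamma'}-\varphi_j\qquad\text{satisfies}\qquad\vartheta_{j+2}=\vartheta_j-c|s_j|^3\big(\sin\vartheta_j+o(1)\big).
$$
The increments tend to zero. For large $j$, this sequence can therefore cross no level in $\frac\pi2+2\pi\mathbb Z$ upward and no level in $-\frac\pi2+2\pi\mathbb Z$ downward. So it is bounded, which proves the lemma. ∎

### 3.3 Divergence from normalized starting points

It remains to reach the region (10).

**Lemma 6.** Let $X^0=\operatorname{Diag}(I_r,0)$ with $r\in\{3,4\}$. For small $\eta>0$, the sequence (3) satisfies (10) at some $J\ge j_0$, and $\sigma_3(X^j)>\frac34$ for $j\le J$. If $r=4$, the hypotheses of Lemma 5 also hold.

*Proof.* The iterates are block diagonal. For $\eta=0$, their upper blocks are $\bar A_j=\operatorname{Diag}(\bar a_j,1,1)$, where $\bar a_0=1$ and
$$
\bar a_{j+1}=\bar a_j+\tfrac12m_j(\bar a_j)(2-\bar a_j).
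$$
Thus $\bar a_j$ increases geometrically to $2$, and $\bar a_1>a_*$.

For $\eta>0$, the first step gives $A_1=\bar A_1+\eta'E$. Here $\eta'=\eta(a_*-1)m_0(1)$, and $E$ has blocks $a=u=v=1$ and $D=0$. Afterwards the last term of (5) is inactive as long as $A_j$ stays near $\bar A_j$. By (6), the $\epsilon$-terms contribute $O(|s|^3)$ to the gradient, whatever the value of $Y$. Hence, uniformly in $j\ge1$,
$$
A_{j+1}-\bar A_{j+1}=\mathcal L_j(A_j-\bar A_j)+O(\|A_j-\bar A_j\|^2),\tag{13}
$$
where $\mathcal L_j$ is the derivative at $\bar A_j$ of the step for $f_0$.

By the calculation in Lemma 4, $\mathcal L_{2k+1}\mathcal L_{2k}$ converges geometrically to a map $(s,w)\mapsto(s+K_1w,K_2w)$ with $\|K_2\|<1$. This limit has bounded powers, so all products $\mathcal L_j\cdots\mathcal L_i$ are uniformly bounded. It also follows that the $w$-component of $E_j=\mathcal L_{j-1}\cdots\mathcal L_1E$ tends to zero.

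For even $j$, write $a=\bar a_j$ and $h_j=\frac14+\frac\nu{a+1}$. The action of $\mathcal L_j$ on $(u,v)$ is
$$
u^+=u-m_j(a)h_j(u-v),\qquad v^+=v+m_j(1)h_j(u-v)+\frac{2-a}2\cdot\frac{m_j(a)-m_j(1)}{a^2-1}\,(u+av).
$$
For odd $j$, exchange $u$ and $v$. Since $m_j(1)h_j\le m_j(a)h_j\le1$, these formulas have nonnegative coefficients with row sums at least one. Thus $E_j$ has real components $u,v\ge1$, and hence $s\ge2$.

By (13) and induction,
$$
A_j-\bar A_j=\eta'E_j+O(\eta^{3/2})\qquad\text{for }1\le j\le J:=\lfloor\eta^{-1/2}\rfloor .
$$
Consequently $|s_J|\ge\eta'$ and $\|w_J\|=o(\eta)$ as $\eta\to0$.

If $r=3$, then $Y=0$ throughout. If $r=4$, write $Y=\sigma xx'^\top$ with unit vectors $x,x'$. By (7), an even step gives
$$
Y^+=m_j(\sigma)\big(\tfrac\nu2x'+(\tfrac\sigma2+\gamma_j)x+O(\eta^3)\big)x'^\top .
$$
A positive combination of $x$ and $x'$ lies between them. So, up to time $J$, both vectors stay within $O(J\eta^3)$ of $(1,0)^\top$. Also, $\sigma$ stays positive and decays at a geometric rate independent of $\eta$. At time $J$ we have $t_P=t_Q=0$ and $b_J=o(\eta)$. All the assertions follow. ∎

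**Theorem 1.** Let $\lambda,\mu>0$ and let $\{\gamma_j\}$ be admissible. Suppose that either

- **(a)** $\theta=\theta_2$ and $r=4$, or
- **(b)** $\theta=\theta_1$, $r=3$ and $\lambda\le\frac14$.

Then there is a convex, semialgebraic, lower bounded $f:\mathbb R^{5\times5}\to\mathbb R$ with $L_f=1$ for which the following holds. For a nonempty open set of starting pairs, $X^j\to X^*=\operatorname{Diag}(2,1,1,0,0)$ and the factors diverge.

In case (a), $X^*$ is the unique minimizer of $f+(\mu+2\lambda)\|\cdot\|_*$ and is strictly complementary. The cluster points of $\operatorname{col}(U^{2k})$, and likewise of $\operatorname{col}(V^{2k})$, are exactly the hyperplanes that contain $\operatorname{col}(X^*)$.

*Proof.* Take $f$ from (5), with $\eta$ as in Lemma 6. The conclusions of that lemma are open conditions on finitely many matrices of rank at most $r$. By continuity of (3), they hold for all nearby starting pairs. For small $\delta_0$, we then have $\sigma_3(X^j)>\frac34$ for all $j$. So Lemma 1 identifies (3) with the method in both cases.

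By Proposition 1, $X^j\to X^*$ and
$$
X^j=\operatorname{Diag}\left(\begin{pmatrix}2&s_j^\top/2\\s_j/2&I\end{pmatrix},0\right)+O(|s_j|^5).
$$
The displayed block has eigenvalues $\frac32\pm\frac12\sqrt{1+|s_j|^2}$ and $1$. The eigenvector for $1$ is $(0,\mathrm i\mathrm e^{\mathrm i\varphi_j})$, and its gap is of order $|s_j|^2$. By (P), the second columns of $U^j$ and $V^j$ equal $\pm(0,\mathrm i\mathrm e^{\mathrm i\varphi_j},0)+o(1)$.

Since $\varphi_j\to-\infty$ with vanishing increments, these columns have infinitely many cluster points along even $j$. So the factors diverge. In case (a), the three leading singular directions span $\operatorname{col}(X^*)$ in the limit. Lemma 5 then gives the statement about hyperplanes. ∎

**Remark 1.** (a) In case (a), the inner Painlevé–Kuratowski limit of the column spaces is $\operatorname{col}(X^*)$ and the outer limit is all of $\mathbb R^5$. Here $\Phi$ is $C^1$ and semialgebraic, and the projector onto $\operatorname{col}(U)$ is a bounded semialgebraic function. By [9], this projector converges along every gradient curve of the same $\Phi$.

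(b) In case (b), all hypotheses of the full convergence theorem of [1] hold. After rescaling the objective, the restriction on $\lambda$ reads $L_f\ge4\lambda$.

## 4 Divergence of the factor sequences in matrix completion

In Sections 4.1 and 4.2, $r=2$, $\theta(t)=t^p$ with $0<p\le1$, and $f(X)=\frac12\|\mathcal P_\Omega(X-M)\|_F^2$.

### 4.1 The instance and its linearization

Index rows and columns by $(a,l)\in\{1,2,3\}\times\mathbb Z_3$, and let $\omega=\mathrm e^{2\pi\mathrm i/3}$. For small $\tau>0$, put
$$
v=\big(\sqrt\tau,\ (1+\mathrm i)\sqrt\tau,\ \sqrt{2/3-3\tau}\big),\qquad w=\big(\sqrt{2\tau},\ \sqrt{2\tau},\ \sqrt{2/3-4\tau}\big).
$$
Let $P^\circ,Q^\circ\in\mathbb O^{9\times2}$ have rows $\omega^lv_a$ and $\omega^lw_a$, and set $M=P^\circ Q^{\circ\top}$. All entries are observed except the nine entries
$$
((1,l),(1,l)),\qquad((1,l),(2,l)),\qquad((2,l),(1,l)),\qquad l\in\mathbb Z_3 .
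$$

Define $\Pi_1E=EQ^\circ Q^{\circ\top}$, $\Pi_2E=P^\circ P^{\circ\top}E$ and $\Pi_0=\Pi_1\Pi_2$. Then $\Pi=\Pi_1+\Pi_2-\Pi_0$ projects onto the tangent space of the rank-two manifold at $M$. On this space put
$$
\mathcal H=\Pi\mathcal P_\Omega,\qquad T_i=I-\Pi_i\mathcal H,\qquad T=T_2T_1 .
$$
Let $\mathcal R$ shift $l$ by one in both indices. It preserves $M$ and $\Omega$ and commutes with all these operators. The functional $\zeta(E)=z(P^{\circ\top}EQ^\circ)$ satisfies $\zeta(\mathcal RE)=\omega\zeta(E)$. We call the three complex eigenspaces of $\mathcal R$ its *modes*.

**Lemma 7.** For all small $\tau$, the operator $\mathcal H$ is positive definite and the following hold.

(i) $T$ has an eigenvalue $\rho\in(0,1)$ that exceeds all others in modulus. It is simple in each of the two nontrivial modes and absent from the trivial one. Its real eigenspace $\mathbb E$ is thus a plane.

(ii) The map $\zeta:\mathbb E\to\mathbb C$ is bijective, and $\zeta(T_1E)=\beta\zeta(E)$ on $\mathbb E$ for a constant $\beta\in\mathbb C$ with
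$$
\operatorname{Re}\beta\cdot\operatorname{Im}\beta\cdot(|\beta|^2-\rho)\ne0.\tag{14}
$$

(iii) The spectral projection $\mathcal E$ onto $\mathbb E$ does not vanish on the range of $\Pi_1-\Pi_0$.

*Proof.* Let $\mathcal N=I-\mathcal P_\Omega$. Identify a matrix $e$ in its range with three vectors $e_l\in\mathbb R^3$, ordered as above. On this range, $\mathcal N\Pi_0=\tau^2N_0$ with $N_0$ independent of $\tau$. For $i=1,2$, the operator $\mathcal N\Pi_i$ acts on each $e_l$ as $\tau N_i$, where
$$
N_1=\begin{pmatrix}2&2&0\\2&2&0\\0&0&2\end{pmatrix},\qquad N_2=\begin{pmatrix}1&0&1\\0&1&0\\1&0&2\end{pmatrix}.
$$
Hence $\|\mathcal N\Pi\|^2=O(\tau)$, and $\mathcal H$ is positive definite.

Since $T_i=I-\Pi_i+\Pi_i\mathcal N$, we have $T=\mathcal J\mathcal K$ with
$$
\mathcal KE=(\mathcal NE,\ \tau^{-1}\mathcal NT_1E),\qquad\mathcal J(e,g)=(\Pi_1-\Pi_0)e+\tau\Pi_2g .
$$
The nonzero eigenvalues of $T$ are those of $\mathcal K\mathcal J$. The map $\tau^{-1}\mathcal K\mathcal J$ sends $(e,g)$ to
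$$
e_+=(N_1-\tau N_0)e+\tau N_2g,\qquad g_+=(N_2-\tau N_0)g+N_1e_+ .
$$
At $\tau=0$, its eigenvalues in each mode are $4,2,0,1$ and $(3\pm\sqrt5)/2$. For the eigenvalue $4$, the right eigenvectors are $(e_l,g_l)=c_l(x,x')$ and the left eigenvectors are $c_l(x,0)$, where
$$
x=(1,1,0)^\top,\qquad x'=\tfrac{16}{15}(6,5,3)^\top .
$$
In each mode, the derivative of this eigenvalue at $\tau=0$ is $\frac12x^\top N_2x'-\langle e,N_0e\rangle/\|e\|_F^2$. For real $c_l$, we have $P^{\circ\top}eQ^\circ=2\sqrt2\,\tau\sum_lc_l\,\omega^l(\omega^l)^\top$, where $\omega^l$ is read as a vector in $\mathbb R^2$. Therefore
$$
\frac{\langle e,N_0e\rangle}{\|e\|_F^2}=3+\frac{(\sum_lc_l)^2}{\sum_lc_l^2}.
$$
This equals $6$ in the trivial mode and $3$ in the other two. So the nontrivial modes dominate, with eigenvalue $\rho=4\tau+O(\tau^2)$ for $T$.

The $T_i$ are self-adjoint for $\langle\mathcal H\cdot,\cdot\rangle$. In each mode the adjoint of $T$ is thus $T_1T_2$, which has the same spectrum as $T$. That spectrum is therefore invariant under conjugation, so its strictly dominant eigenvalue is real. This proves (i).

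Let $E=\mathcal J(e,g)$, where $(e,g)$ is a real eigenvector of $\mathcal K\mathcal J$ for $\rho$. Then $\zeta(E)=\tau\zeta(g)$ and $\zeta(T_1E)=\zeta(\mathcal NE)=\rho\zeta(e)$. Moreover,
$$
\zeta(e)=\tau\sum_l\omega^{2l}\,(1,\,1,\,1+\mathrm i)\,e_l .
$$
For nonzero real $(c_l)$ with zero sum, $\sum_l\omega^{2l}c_l\ne0$. Hence $\zeta(E)\neq0$ for small $\tau$, and
$$
\frac{\zeta(T_1E)}{\zeta(E)}\longrightarrow\frac{4\cdot2}{\frac{16}{15}(14+3\mathrm i)}=\frac{15}{28+6\mathrm i}\qquad(\tau\to0).
$$
The map $\zeta(E)\mapsto\zeta(T_1E)$ is real-linear and commutes with multiplication by $\omega$, so it is complex-linear. Since $\rho\to0$, (ii) follows.

Finally, take $e_l=c_lx$ with nonzero $(c_l)$ of zero sum. The spectral projection of $(e,0)$ tends to $c_l(x,x')\ne0$. The map $\mathcal J$ intertwines the spectral projections and is injective on the eigenspace. So $\mathcal E\mathcal J(e,0)\neq0$, which is (iii). ∎

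From now on, $\tau$ is fixed.

### 4.2 Rotation of the factors

Let $\delta=\max\{\lambda,\mu,\sup_j\gamma_j\}$ be small. By [1, Section 2.2] and the factorization formula for the nuclear norm, the minimum of $\Phi$ over the factorizations of $X$ is attained at the balanced SVD factors. It equals
$$
\Psi_p(X)=f(X)+\sum_{i=1}^2\phi(\sigma_i(X)),\qquad\phi(\sigma)=2\lambda\sigma^{p/2}+\mu\sigma .
$$
This function is smooth on the rank-two manifold.

The rows and columns with $a=3$ are fully observed and meet in a block of rank two. So matrices of rank at most two with $f(X)\to0$ tend to $M$. Hence every minimizer of $\Psi_p$ is near $M$. By the implicit function theorem, there is exactly one, and it satisfies $X^*=M+O(\delta)$.

Uniqueness gives $\mathcal RX^*=X^*$. The Gram matrix of $X^{*\top}P^\circ$ therefore commutes with rotation by $2\pi/3$, so it is scalar. Normalize $X^{*\top}P^\circ$ to $Q^*$, and likewise $X^*Q^*$ to $P^*$. Then $X^*=\sigma_*P^*Q^{*\top}$, and $P^*,Q^*$ transform under the shift as $P^\circ,Q^\circ$ do.

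Denote the operators of Lemma 7 by $T^\circ$ and $\mathcal E^\circ$. Redefine $\Pi_i,\Pi,\zeta$ using $P^*,Q^*$, and let $\mathcal H$ be the Riemannian Hessian of $\Psi_p$ at $X^*$. Put
$$
E^j=\Pi(X^j-X^*),\qquad\kappa_j=1+\frac{\gamma_j+\phi'(\sigma_*)}{\sigma_*},\qquad\lambda'=\lambda\,p(2-p)\,\sigma_*^{p/2-2}.
$$

**Lemma 8.** Let $X^j$ be near $X^*$, with any SVD, and let $\Delta=E^{j+1}-E^j$. Then $X^{j+1}-X^j=O(\|E^j\|)$ and
$$
\kappa_j\Delta=-\Pi_1\mathcal HE^j+\lambda'\sum_{i=1}^2(P_i^\top\Delta Q_i)\,P_iQ_i^\top+O(\|E^j\|^2),\tag{15}
$$
with $\Pi_2$ in place of $\Pi_1$ for odd $j$. The neighborhood and the constants are uniform for small $\delta$.

*Proof.* By (2), the vector $X^{j+1}Q_i$ minimizes
$$
\langle\nabla f(X^j)Q_i,x\rangle+\tfrac12(1+\gamma_j/\sigma_i)\|x-\sigma_iP_i\|^2+\tfrac12\phi(\|x\|^2/\sigma_i).
$$
Comparison with $x=\sigma_iP_i$ shows that every minimizer lies within distance $\frac12$ of that point. On this ball the function is smooth, with Hessian $I+O(\delta)$. At the center its gradient is $\operatorname{grad}\Psi_p(X^j)Q_i$, and its Hessian is
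$$
\Big(1+\frac{\gamma_j+\phi'(\sigma_i)}{\sigma_i}\Big)I-\lambda\,p(2-p)\,\sigma_i^{p/2-2}P_iP_i^\top .
$$
Now $\operatorname{grad}\Psi_p(X^j)=\mathcal HE^j+O(\|E^j\|^2)$ and $\sigma_i=\sigma_*+O(\|E^j\|)$. Expand the optimality condition at the center, multiply by $Q_i^\top$, and sum over $i$. ∎

**Theorem 2.** For the instance above and each $p\in(0,1]$, there exist $\bar\delta,c>0$ and a nonempty open set of starting pairs with the following property. Suppose that $0<\lambda,\mu\le\bar\delta$ and that $\{\gamma_j\}$ is admissible and bounded by $\bar\delta$. Then $X^j$ converges R-linearly to $X^*$, the common product of all global minimizers of (1), but the factors diverge.

More precisely, the first columns of $U^{2k}$ and $V^{2k}$ are
$$
\pm\sqrt{\sigma_*}\,P^*\binom{\cos\psi_k}{\sin\psi_k}+o(1)\qquad\text{and}\qquad\pm\sqrt{\sigma_*}\,Q^*\binom{\cos\psi_k}{\sin\psi_k}+o(1),
$$
where $|\psi_k|\ge c\lambda k$ and $|\psi_{k+1}-\psi_k|\le\pi/8$ for large $k$.

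*Proof.* **Step 1: alignment with the dominant plane.** Let $\kappa$ and $\kappa'$ be the eventual even and odd values of $\kappa_j$. Set
$$
T_1=I-\Pi_1\mathcal H/\kappa,\qquad T_2=I-\Pi_2\mathcal H/\kappa',\qquad T=T_2T_1 .
$$
Extended by zero on the normal space, these operators are $O(\delta)$ perturbations of those in Lemma 7. They commute with $\mathcal R$, and the $T_i$ are self-adjoint for $\langle\mathcal H\cdot,\cdot\rangle$. So parts (i) and (ii) of that lemma persist, with the left side of (14) bounded away from zero. From here on, $\rho,\beta,\mathbb E,\mathcal E$ refer to the new $T$.

By (15), for every even $j$,
$$
E^{j+2}=T^\circ E^j+O\big((\delta+\|E^j\|)\|E^j\|\big).
$$
Choose a norm in which $T^\circ$, restricted to $\ker\mathcal E^\circ$, has norm below the dominant eigenvalue. Fix $K>0$. For small $\delta$, the cone $\|E-\mathcal E^\circ E\|<K\|\mathcal E^\circ E\|$ is invariant within a fixed small neighborhood of zero. There $E^j\to0$ geometrically, and along even $j$,
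$$
\limsup\frac{\|E^j-\mathcal E^\circ E^j\|}{\|\mathcal E^\circ E^j\|}=O(\delta).
$$

By Lemma 7(iii), there is a matrix $B=(I-P^\circ P^{\circ\top})BQ^\circ Q^{\circ\top}$ with $\mathcal E^\circ B\ne0$. Let $Q^0=Q^\circ$, and let $P^0$ be the polar factor of $P^\circ+tBQ^\circ$. Then $X^0=M+tB+O(t^2)$. Choose $K$ large, then $t$ small, and then $\bar\delta$ small. All starting pairs in a fixed neighborhood of $(P^0,Q^0)$ then give an $E^0$ in the cone.

For even $j$, put $\xi_j=\zeta(\mathcal EE^j)$. For large even $j$, we obtain $0<\|E^j\|\le C|\xi_j|$ and
$$
\zeta(E^j)=(1+O(\delta))\xi_j,\qquad\zeta(E^{j+1})=(\beta+O(\delta))\xi_j,\qquad\zeta(E^{j+2})=(\rho+O(\delta))\xi_j.\tag{16}
$$

**Step 2: the SVD basis.** To first order, the double singular value $\sigma_*$ is split by the symmetric part of $P^{*\top}E^jQ^*$. This matrix is a multiple of $I$ plus $S(\zeta(E^j))$. Its eigenvalue gap is $\sqrt2|\zeta(E^j)|$, which by (16) is at least $c\|E^j\|$ for all large $j$. The second-order remainder is $O(\|E^j\|^2)$. Hence the two positive singular values of $X^j$ are distinct, and
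$$
(P_1,Q_1)=\pm(P^*n,Q^*n)+O(\|E^j\|),\qquad n=\exp\big(\tfrac{\mathrm i}2\arg\zeta(E^j)\big).\tag{17}
$$
The same holds for $(P_2,Q_2)$ with $\mathrm in$ in place of $n$.

Up to $O(\|E^j\|^2)$, the sum in (15) is therefore the orthogonal projection $Z^j$ of $\Delta$ onto the span of $P^*Q^{*\top}$ and $P^*S(\zeta(E^j))Q^{*\top}$. In particular, $\zeta(Z^j)=\operatorname{Re}\big(\zeta(\Delta)/\zeta(E^j)\big)\zeta(E^j)$. For large even $j$, this gives
$$
E^{j+2}=TE^j+\lambda'\big(T_2Z^j/\kappa+Z^{j+1}/\kappa'\big)+O(\|E^j\|^2),\tag{18}
$$
where, by (16),
$$
\zeta(Z^j)=(\operatorname{Re}\beta-1+O(\delta))\,\xi_j,\qquad\zeta(Z^{j+1})=\big(\beta(\rho\operatorname{Re}\beta^{-1}-1)+O(\delta)\big)\xi_j .
$$

**Step 3: the multiplier is not real.** The form $\mathcal B(E',E)=\langle E',\mathcal HT_1E\rangle$ is symmetric and $\mathcal R$-invariant, and $T$ is symmetric with respect to it. Hence $\ker\mathcal E$ is $\mathcal B$-orthogonal to $\mathbb E$. By invariance, there is a real $b$ such that
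$$
\mathcal B(E',E)=b\operatorname{Re}\big(\zeta(\mathcal EE')\overline{\zeta(E)}\big)\qquad\text{for all tangent }E'\text{ and all }E\in\mathbb E .
$$
We have $b\ne0$, since otherwise $T_1$ would vanish on $\mathbb E$. This argument also applies at $\delta=0$, so $b$ and $1/b$ are bounded.

Let $Z$ lie in the range of $\Pi_0$ and let $E\in\mathbb E$. The definitions of $T_1$ and $T_2$ give
$$
\mathcal B(Z,E)=\kappa'\langle Z,T_1E-\rho E\rangle,\qquad\mathcal B(T_2Z,E)=\rho\langle Z,\mathcal HE\rangle=\rho\kappa\langle Z,E-T_1E\rangle .
$$
The matrix $Z-P^*S(\zeta(Z))Q^{*\top}$ is fixed by $\mathcal R$, so it is orthogonal to $E$ and $T_1E$. It follows that
$$
b\,\zeta(\mathcal EZ)=\kappa'(\bar\beta-\rho)\zeta(Z),\qquad b\,\zeta(\mathcal ET_2Z)=\rho\kappa(1-\bar\beta)\zeta(Z).
$$
Applying $\zeta\circ\mathcal E$ to (18) yields
$$
\frac{\xi_{j+2}}{\xi_j}=\rho+\frac{\lambda'}b\big(\Theta+O(\delta)\big)+o(1),
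$$
where
$$
\Theta=\rho(1-\bar\beta)(\operatorname{Re}\beta-1)+(|\beta|^2-\rho\beta)\Big(\frac{\rho\operatorname{Re}\beta}{|\beta|^2}-1\Big).
$$
Here $\rho$ is real, while
$$
\operatorname{Im}\Theta=\rho\,\operatorname{Re}\beta\,\operatorname{Im}\beta\,\big(1-\rho/|\beta|^2\big)
$$
is bounded away from zero by (14). So the increments of $\arg\xi_{2k}$ eventually have one sign and lie between $c\lambda$ and $C\lambda$ in modulus.

Set $\psi_k=\frac12\arg\zeta(E^{2k})=\frac12\arg\xi_{2k}+O(\delta)$. The stated formulas follow from (17). If the factors converged up to signs and order, $\psi_k$ would converge modulo $\pi/2$. With increments of at most $\pi/8$, it would then be bounded, which is a contradiction. ∎

### 4.3 The regularizers $\theta_1$ and $\theta_2$ at nondegenerate limits

The coefficient $p(2-p)$ vanishes for $p=0$ and $p=2$, which correspond to $\theta_1$ and $\theta_2$. For these two regularizers there is no example like the one in Theorem 2.

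**Proposition 2.** Let $\theta\in\{\theta_1,\theta_2\}$, and let $\{\gamma_j\}$ be admissible and positive. Suppose that $X^j\to X^*$, that $\operatorname{rank}X^j=\operatorname{rank}X^*$ for large $j$, and that $f$ is real analytic near $X^*$. Suppose also that $X^*$ is a critical point of $\Psi$ on its fixed-rank manifold, with positive definite Hessian $\mathcal H$. Then the matrices $X^{2k}$ admit SVDs whose factors converge.

*Proof.* The rank is eventually constant, so no further column is set to zero and (3) applies. The half steps are analytic maps of the manifold that fix $X^*$. Their derivatives are $T_i=I-\mathcal M_i\mathcal H$, where $\mathcal M_1E=Em_j(|X^*|)$ for large even $j$, and $\mathcal M_2$ is its odd counterpart. The $\mathcal M_i$ are positive semidefinite, and their sum is positive definite.

Let $(U^*,V^*)$ be skinny balanced SVD factors of $X^*$. For nonzero $\Delta=\dot UV^{*\top}$, the majorization in Lemma 1 gives
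$$
\langle\Delta,\mathcal H\Delta\rangle\le\|\Delta\|_F^2+\nu\|\dot U\|_F^2<\|\Delta\|_F^2+(\nu+\gamma_j)\|\dot U\|_F^2=\langle\Delta,\mathcal M_1^{\dagger}\Delta\rangle .
$$
The same holds for the other block. So $T_1$ and $T_2$ are positive definite contractions for $\langle\mathcal H\cdot,\cdot\rangle$, with no common nonzero fixed vector. Thus $T_2T_1$ is diagonalizable with eigenvalues $\rho_i\in(0,1)$.

By the Poincaré–Dulac theorem [12, §25], an analytic map with such a derivative is analytically conjugate to a triangular polynomial map containing only resonant monomials. In these coordinates, the orbit has components $g_i(k)\rho_i^k$ with polynomials $g_i$. Hence $X^{2k}=\mathbf X(k)$ for large $k$, where $\mathbf X$ is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. By definable choice, $\mathbf X(t)$ has a definable SVD. Bounded definable functions of one variable have limits at infinity [13], which proves the claim. ∎

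## 5 Conclusion

For convex semialgebraic losses with Lipschitz gradient, convergence of the products implies convergence of the column subspaces for $\theta_1$, $\theta_3$ and $\theta_4$, but not for $\theta_2$. It implies convergence of the factors for none of the four regularizers.

Both examples are stable under perturbation of the starting point. We do not claim stability under perturbation of the data, and all statements concern exact arithmetic. The loss in Theorem 1 is not $C^2$. We leave open whether the column subspaces can diverge for $\theta_2$ with an analytic loss, in particular with the least squares loss of [4].
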